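\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[2]{\lvert#1\rvert_{#2}}
\newcommand{\clA}{\mathcal A}
\newcommand{\clC}{\mathcal C}
\newcommand{\clL}{\mathcal L}
\newcommand{\clS}{\mathcal S}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbW}{\mathbb W}
\newcommand{\rme}{\mathrm e}
\newcommand{\rmd}{\mathrm d}
\newcommand{\Arc}{A_{\rm rc}}
\newcommand{\Crc}{C_{\rm rc}}

\begin{document}

\title[A short proof of a stability estimate for delayed inputs]
{A short proof of the Kunisch--Rodrigues stability estimate for
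nonautonomous linear parabolic equations with delayed inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A nonautonomous linear parabolic equation with a known constant input delay
is controlled through a Luenberger observer and a predictor. It is assumed
that the undelayed feedback is exponentially stabilizing and that the
dynamics of the observer error is uniformly stable. Kunisch and Rodrigues
showed that the state then decays exponentially, up to a term proportional
to the observer error, and that the input is bounded and continuous.
A shorter proof of this theorem is given, in which each prediction is viewed
as a run of the observer with its output injection switched off. The proof
needs only a bounded measurable reaction--convection term. It also gives
explicit constants and the unique solvability of the closed-loop system.
\end{abstract}

\maketitle

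\section{Introduction}

A feedback designed to stabilize an evolution equation can fail if it reaches
the actuators only after a time~$\tau$. When $\tau$ is known, the classical
remedy is to apply the feedback to a forecast of the state at the moment the
input will arrive. When only partial measurements are available, the forecast
starts from an estimate~$\widehat y$ of the state~$y$, supplied by an observer.

Kunisch and Rodrigues~\cite{KR} study this scheme for the parabolic equation
\[
 \dot y+Ay+\Arc(t)y=Bu^{[\tau]},\qquad u^{[\tau]}(t)\coloneqq u(t-\tau).
\]
They assume that the undelayed feedback stabilizes with a rate $\mu_1>0$ and
that the dynamics of the observer error is uniformly stable. Their main
result, \cite[Thm.~4.2]{KR}, states that $y$ decays with the same rate, up to
a multiple of the size of $\widehat y-y$, and that $u$ is bounded and
continuous. We give a simpler proof of the whole statement.

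\subsection{On the novelties}
Two ideas are taken from~\cite{KR}: the prediction is split into the true
future state and an error, and this error is treated as a forcing of the
undelayed closed loop.

The longest part of the argument in~\cite{KR} is the proof that the prediction
error depends continuously on the time at which the prediction is made,
\cite[Lem.~2.8]{KR}. There, two predictions are shifted to a common time
interval, where they solve equations with different coefficients. Comparing
them takes an $L^2(V)$ estimate, a perturbation estimate for $V'$-valued
forcings, and an $\epsilon$--$\delta$ argument based on the norm continuity
of~$\Arc$.

Here that lemma is not needed. We extend each prediction into the past by the
observer trajectory from which it starts. All predictions then have the same
operator and the same initial state, and differ only in the time at which the
output injection is switched off. Continuity becomes a one-line consequence of
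Duhamel's inequality, which is needed anyway for the decay estimate. That
estimate is obtained in one computation for all $t\ge s\ge0$, in place of the
three cases in \cite[Eq.~(4.17)]{KR}.

The only result quoted without proof is the classical solvability theorem of
J.-L.~Lions, with its product rule. Neither the continuity of $\Arc$ nor a
compact embedding is used. The constants are explicit, and the same equations
show that the closed loop has exactly one solution, a point left implicit
in~\cite{KR}.

\subsection{Predictors and observers}
Predictor feedback for finite-dimensional systems goes back to
\cite{MO,KP,Art}. For its combination with a state estimator see
\cite{Kle,MR}, and for autonomous one-dimensional parabolic equations
see~\cite{LP}. That a predictor is a filter which receives no further
measurements is familiar from filtering theory (cf.~\cite{KB}); only its use
to shorten the proof in~\cite{KR} is claimed here. One could also deduce
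\cite[Lem.~2.8]{KR} from the joint strong continuity of the evolution family,
which is known for measurable coefficients (cf.~\cite[Prop.~2.1]{Laa}).
That result contains the difficulty in question, and we do not use it.

\subsection{Contents}
Section~\ref{S:assum} lists the assumptions and proves Duhamel's inequality.
The main result, Theorem~\ref{T:main}, is stated and proved in
Section~\ref{S:stab}, and Section~\ref{S:final} comments on the constants.
The Appendix checks that the wording of the definition of stability
in~\cite{KR} is equivalent to the form in which it is used, there and here.

\section{Assumptions and auxiliary results}\label{S:assum}

Let $V\subseteq H=H'\subseteq V'$ be real separable Hilbert spaces, with dense
and continuous inclusions. We write $\langle\cdot,\cdot\rangle$ for the pairing
of $V'$ with~$V$, and $1_I$ for the indicator function of an interval~$I$.
Solutions of evolution equations are understood to belong to
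\[
 \bbW(a,b)\coloneqq\{z\in L^2((a,b);V)\mid \dot z\in L^2((a,b);V')\}
\]
on every bounded subinterval $(a,b)$ of their time interval.

\begin{definition}\label{D:stable}
Given $D\ge1$ and $\mu\in\bbR$, we say that $\clS=\clS(t)\in\clL(V,V')$ is
$(D,\mu)$-stable if, for each $s\ge0$, every solution of $\dot z=\clS z$ on
$(s,\infty)$ obeys
$\norm{z(t)}{H}\le D\rme^{-\mu(t-s)}\norm{z(s)}{H}$ for $t\ge s$.
\end{definition}

In \cite[Def.~2.1]{KR} this bound is written for solutions issued at time~$0$,
and in \cite[Eq.~(4.17a)]{KR} it is applied to solutions issued at later
times. By the Appendix, the two requirements are equivalent for the operators
considered below.

\subsection{Assumptions}

\begin{assumption}\label{A:A}
The operator $A\in\clL(V,V')$ satisfies $\langle Av,w\rangle=(v,w)_V$ for all
$v,w\in V$.
\end{assumption}

\begin{assumption}\label{A:rc}
The operators $\Arc(t)\in\clL(V,V')$, $t\ge0$, are weakly measurable in~$t$,
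and there is $\Crc\ge0$ such that
\begin{equation}\label{rc}
 |\langle\Arc(t)v,w\rangle|\le
 \Crc\max\{\norm{v}{V}\norm{w}{H},\,\norm{v}{H}\norm{w}{V}\},
 \qquad t\ge0,\quad v,w\in V.
\end{equation}
\end{assumption}

We set $\clA\coloneqq-A-\Arc$ and $\omega\coloneqq\frac14\Crc^2$.

\begin{assumption}\label{A:K}
The operators $B\in\clL(\bbR^m,H)$ and $K\in\clL(H,\bbR^m)$ make $\clA+BK$
$(D_1,\mu_1)$-stable, with $\mu_1>0$.
\end{assumption}

\begin{assumption}\label{A:L}
The operators $W\in\clL(V,\bbR^n)$ and $L\in\clL(\bbR^n,H)$ make $\clA+LW$
$(C,0)$-stable.
\end{assumption}

These assumptions follow from those of \cite[Thm.~4.2]{KR}. In particular, if
$\Arc$ is continuous and bounded with values in $\clL(V,H)+\clL(H,V')$, then
Assumption~\ref{A:rc} holds with $\Crc$ the supremum of its norm.

\subsection{Auxiliary results}
We recall Lions' theorem; see \cite[Ch.~XVIII, \S\S1 and~3]{DL}. Let
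$\clS(t)\in\clL(V,V')$ be weakly measurable and uniformly bounded on a bounded
interval $(a,b)$, with
$\langle\clS(t)v,v\rangle\le-\alpha\norm{v}{V}^2+\beta\norm{v}{H}^2$ for some
$\alpha>0$ and $\beta\in\bbR$. Then, for $h\in H$ and $f\in L^2((a,b);V')$,
exactly one $z\in\bbW(a,b)$ satisfies $\dot z=\clS z+f$ and $z(a)=h$. Moreover,
$\bbW(a,b)\subset\clC([a,b];H)$, and for $z,q\in\bbW(a,b)$ the function
$(z,q)_H$ is absolutely continuous, with derivative
$\langle\dot z,q\rangle+\langle\dot q,z\rangle$.

Call $\clS=-A-R$ \emph{admissible} if $R$ satisfies Assumption~\ref{A:rc},
with some constant $c$ in place of~$\Crc$. The operators $\clA$, $\clA+BK$,
and $\clA+LW$ are admissible. Lions' theorem applies to each admissible
operator and to its adjoint, with $(\alpha,\beta)=(\frac12,\frac12c^2)$.

By~\eqref{rc} we have
$\langle\clA v,v\rangle\le-\norm{v}{V}^2+\Crc\norm{v}{V}\norm{v}{H}
\le\omega\norm{v}{H}^2$. Thus $\rme^{-2\omega t}\norm{z(t)}{H}^2$ is
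nonincreasing whenever $\dot z=\clA z$, that is,
\begin{equation}\label{free}
 \clA\ \text{ is $(1,-\omega)$-stable.}
\end{equation}
The next inequality is standard. We include its proof for completeness.

\begin{lemma}[Duhamel's inequality]\label{L:duh}
Let $\clS$ be admissible and $(D,\mu)$-stable, and let $\dot z=\clS z+f$ on
$(s,t)$, where $0\le s\le t$ and $f\in L^2((s,t);H)$. Then
\[
 \norm{z(t)}{H}\le D\rme^{-\mu(t-s)}\norm{z(s)}{H}
 +D\int_s^t\rme^{-\mu(t-\theta)}\norm{f(\theta)}{H}\,\rmd\theta.
\]
\end{lemma}

\begin{proof}
For a unit vector $h\in H$, solve $-\dot q=\clS^*q$ backward from $q(t)=h$.
By the product rule, if $\dot w=\clS w+\varphi$ on $(r,t)\subseteq(s,t)$, with
$\varphi\in L^2((r,t);H)$, then
\begin{equation}\label{dual}
 (w(t),h)_H=(w(r),q(r))_H+\int_r^t(\varphi,q)_H\,\rmd\theta.
\end{equation}
The choice $\varphi=0$, $w(r)=q(r)$ gives
$\norm{q(r)}{H}\le D\rme^{-\mu(t-r)}$. Now choose $(w,\varphi,r)=(z,f,s)$ and
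take the supremum over~$h$.
\end{proof}

\section{Stabilization}\label{S:stab}

\subsection{The closed-loop system}
Fix a delay $\tau\ge0$ and a time $t_0\ge0$ at which the output injection is
activated. The plant, the observer, the prediction made at time $r\ge0$, and
the input are given by
\begin{subequations}\label{cl}
\begin{align}
 \dot y&=\clA y+Bu^{[\tau]},& y(0)&=y_0,\label{cl-y}\\
 \dot{\widehat y}&=\clA\widehat y+Bu^{[\tau]}
   +1_{(t_0,\infty)}LW(\widehat y-y),&\widehat y(0)&=\widehat y_0,\\
 \dot Y_r&=\clA Y_r+Bu^{[\tau]}\quad\text{on }(r,\infty),
   &Y_r(r)&=\widehat y(r),\\
 u(r)&=KY_r(r+\tau)\quad\text{for }r\ge0,
   &u&=0\quad\text{on }[-\tau,0).\label{cl-u}
\end{align}
\end{subequations}
The input is sought among locally square integrable functions. The feedback is
causal, since $Y_r(r+\tau)$ involves $u$ only on $(r-\tau,r)$.

For $t_0=\tau$ this is the system \cite[Eqs.~(4.6)--(4.7)]{KR}, where $u$ is
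denoted by~$\widehat u_\tau$. The observer in
\cite[Eqs.~(1.5) and~(4.10)]{KR} corresponds to $t_0=0$. Both are covered.

\subsection{The main result}
Let $\mathfrak E_0$ denote extension by zero to negative times. A norm over an
empty interval is taken to be zero.

\begin{theorem}[cf.~{\cite[Thm.~4.2]{KR}}]\label{T:main}
Under Assumptions~\ref{A:A}--\ref{A:L}, system~\eqref{cl} has exactly one
solution for each $(y_0,\widehat y_0)\in H\times H$. For all $t\ge s\ge0$,
\begin{equation}\label{main}
 \norm{y(t)}{H}\le C_1\rme^{-\mu_1(t-s)}\norm{y(s)}{H}
 +C_2\norm{\mathfrak E_0(\widehat y-y)}{L^\infty((s-\tau,t-\tau);H)},
\end{equation}
where, with $\omega=\frac14\Crc^2$,
\[
 C_1=D_1\rme^{(\omega+\mu_1)\tau},\qquad
 C_2=D_1\mu_1^{-1}\rme^{\omega\tau}\norm{BK}{\clL(H)}.
\]
In addition, $u\in L^\infty(\bbR_+;\bbR^m)\cap\clC([0,\infty);\bbR^m)$.
\end{theorem}

\begin{proof}
\emph{The errors.} Consider a solution of~\eqref{cl}. Extend $Y_r$ to $[0,r]$
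by $Y_r\coloneqq\widehat y$, and set $\eta\coloneqq\widehat y-y$ and
$e_r\coloneqq Y_r-y$. The input cancels in both differences: for $t>0$,
\begin{equation}\label{err}
\begin{aligned}
 \dot\eta&=\clA\eta+g,\qquad g\coloneqq1_{(t_0,\infty)}LW\eta,
   &\qquad\eta(0)&=\widehat y_0-y_0,\\
 \dot e_r&=\clA e_r+1_{(0,r)}g,& e_r(0)&=\widehat y_0-y_0.
\end{aligned}
\end{equation}
Put $\varkappa(r)\coloneqq e_r(r+\tau)$. The function $e_r$ equals $\eta$ up to
time~$r$ and is unforced afterwards, so~\eqref{free} gives
\begin{equation}\label{kappa}
 \norm{\varkappa(r)}{H}\le\rme^{\omega\tau}\norm{\eta(r)}{H}.
\end{equation}
The difference $e_\rho-e_r$ starts from zero and is forced, by
$\pm g\in L^2_{\rm loc}([0,\infty);H)$, only between the times $r$ and~$\rho$.
Hence $\varkappa$ is continuous: by Lemma~\ref{L:duh} and~\eqref{free},
\[
 \norm{\varkappa(\rho)-\varkappa(r)}{H}
 \le\rme^{\omega(\rho+\tau)}\Bigl|\int_r^\rho\norm{g}{H}\,\rmd\theta\Bigr|
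 +\norm{e_r(\rho+\tau)-e_r(r+\tau)}{H}\longrightarrow0
 \quad\text{as }\rho\to r.
\]

\emph{The state.} Since $Y_r=y+e_r$, equations \eqref{cl-u} and~\eqref{cl-y}
become
\begin{gather}
 u(r)=K\bigl(y(r+\tau)+\varkappa(r)\bigr),\qquad r\ge0,\label{u}\\
 \dot y=\clA y\ \text{ on }(0,\tau),\qquad
 \dot y=(\clA+BK)y+BK\varkappa(\cdot-\tau)\ \text{ on }(\tau,\infty).\label{y}
\end{gather}
Let $\sigma$ be the point of $[s,t]$ nearest to~$\tau$. Then
$(s,\sigma)\subseteq(0,\tau)$ and $(\sigma,t)\subseteq(\tau,\infty)$, where
either interval may be empty. We use \eqref{free} on the first interval, and
Lemma~\ref{L:duh} with Assumption~\ref{A:K} on the second:
\[
 \norm{y(t)}{H}\le D_1\rme^{-\mu_1(t-\sigma)}\rme^{\omega(\sigma-s)}\norm{y(s)}{H}
 +D_1\norm{BK}{\clL(H)}\int_\sigma^t\rme^{-\mu_1(t-\theta)}
 \norm{\varkappa(\theta-\tau)}{H}\,\rmd\theta.
\]
With $\sigma-s\le\tau$ and~\eqref{kappa}, this gives~\eqref{main}.

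\emph{The input.} By \eqref{free} and Assumption~\ref{A:L}, we have
$\norm{\eta(t)}{H}\le C\rme^{\omega t_0}\norm{\eta(0)}{H}$ for all $t\ge0$.
So the continuous functions $\varkappa$ and $y$ are bounded, by \eqref{kappa}
and~\eqref{main}. By~\eqref{u}, the input is bounded and continuous on
$[0,\infty)$.

\emph{Unique solvability.} Equations \eqref{err}, \eqref{y} with $y(0)=y_0$,
and~\eqref{u} determine $\eta$, $e_r$, $y$, and $u$ in turn, which proves
uniqueness. Conversely, define these functions by those equations, with $u=0$
on $[-\tau,0)$. Lions' theorem allows this, because the continuity of
$\varkappa$ was derived from \eqref{err} alone. Then $y$,
$\widehat y\coloneqq y+\eta$, $Y_r\coloneqq y+e_r$, and $u$ satisfy~\eqref{cl}.
\end{proof}

\section{Concluding remarks}\label{S:final}

The constant $C_1$ depends only on $(D_1,\Crc,\tau,\mu_1)$, and $C_2$ only on
$(\Crc,\tau,D_1\mu_1^{-1},\norm{BK}{\clL(H)})$, both in a nondecreasing way.
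These are the dependences asserted in \cite[Thm.~4.2]{KR}.

Both constants are optimal in the following scalar example, in which $D_1=1$.
Given $\omega>0$ and $\mu_1>0$, take $H=V=\bbR$ with
$\norm{v}{V}^2=\omega v^2$, and
\[
 A=\omega,\quad \Arc=-2\omega,\quad \Crc=2\sqrt\omega,\quad B=W=1,\quad
 K=-(\omega+\mu_1),\quad L=-\omega.
\]
If $\widehat y_0=y_0$, then $y(t)=C_1\rme^{-\mu_1t}y_0$ for $t\ge\tau$. If
$\widehat y_0\ne y_0$, then $|\eta|$ stays at its maximum from time $t_0$ on,
$\varkappa=\rme^{\omega\tau}\eta$, and \eqref{y} gives
$|y(t)|\to C_2\sup|\eta|$ as $t\to\infty$.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{theorem}{0}\setcounter{equation}{0}

We show that, for an admissible $\clS=-A-R$ with constant $c>0$, it is enough
to require the bound in Definition~\ref{D:stable} for solutions issued at
time~$0$. This only reconciles two wordings of a hypothesis. With
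Definition~\ref{D:stable} it is not needed, and with the literal wording of
\cite[Def.~2.1]{KR} the proof in~\cite{KR} needs it as well.

As in~\eqref{free}, solutions depend continuously on their value at time~$s$.
It therefore suffices to show that, for $s>0$, the values $z(s)$ of the
solutions of $\dot z=\clS z$ issued at time $0$ are dense in~$H$. Suppose that
a unit vector $h$ is orthogonal to all of them. By~\eqref{dual}, the solution
of $-\dot q=\clS^*q$ with $q(s)=h$ has $q(0)=0$. Thus $p(t)\coloneqq q(s-t)$
satisfies
\[
 \dot p+Ap+\widetilde Rp=0,\qquad p(0)\ne0,\qquad p(s)=0,
\]
where $\widetilde R(t)\coloneqq R(s-t)^*$ obeys~\eqref{rc} with constant~$c$.
We exclude this by the method of Dirichlet quotients \cite{BT,Ghi}, applied in
a negative norm (cf.~\cite[Sect.~3.2]{ZXW}).

For $0<\epsilon\le(2c^2)^{-1}$, let $J\coloneqq\mathbf1+\epsilon A\colon V\to V'$
and give $V'$ the equivalent scalar product
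$(f_1,f_2)_*\coloneqq\langle f_1,J^{-1}f_2\rangle$. For $v\in V$,
\begin{equation}\label{star}
 \norm{Jv}{*}^2=\norm{v}{H}^2+\epsilon\norm{v}{V}^2,\qquad
 \norm{v}{*}\le\norm{v}{H},\qquad
 \norm{\widetilde Rv}{*}\le c\epsilon^{-1/2}\norm{Jv}{*}.
\end{equation}
The two inequalities follow from the identity and~\eqref{rc}, on taking the
scalar product with $Jw$, $w\in V$.

Let $b$ be the first zero of~$p$. On $[0,b)$ put
$N\coloneqq\norm{p}{H}^2/\norm{p}{*}^2$ and $d\coloneqq Jp-Np$. Then, almost
everywhere, $(d,p)_*=0$, and hence
\begin{equation}\label{pyth}
 \norm{Jp}{*}^2=\norm{d}{*}^2+N^2\norm{p}{*}^2,\qquad
 (Ap,d)_*=\epsilon^{-1}\norm{d}{*}^2.
\end{equation}
Differentiating $N$ and using Young's inequality, we get
\[
 \norm{p}{*}^2\dot N=2(\dot p,d)_*
 \le-2\epsilon^{-1}\norm{d}{*}^2+2c\epsilon^{-1/2}\norm{Jp}{*}\norm{d}{*}
 \le-2c^2\norm{d}{*}^2+c^2\norm{Jp}{*}^2.
\]
By~\eqref{pyth}, this reads
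\begin{equation}\label{ric}
 \dot N+c^2Q\le2c^2N^2,\qquad Q\coloneqq\norm{Jp}{*}^2/\norm{p}{*}^2.
\end{equation}
Choose $a\in(0,b)$ with $p(a)\in V$ and $8c^2(b-a)\le1$. By \eqref{star}
and~\eqref{pyth}, $N(a)\le1+\epsilon\norm{p(a)}{V}^2/\norm{p(a)}{H}^2$, so we
can fix $\epsilon$ with $N(a)\le2$. Now \eqref{ric} gives
$\frac{\rmd}{\rmd t}N^{-1}\ge-2c^2$, whence $N\le4$ on $[a,b)$.
Integrating~\eqref{ric} then shows that $Q\in L^1(a,b)$. Finally,
by~\eqref{star},
\[
 \Bigl|\frac{\rmd}{\rmd t}\log\norm{p}{H}\Bigr|
 \le\frac{\norm{p}{V}^2+c\norm{p}{V}\norm{p}{H}}{\norm{p}{H}^2}
 \le(\epsilon^{-1}+c\epsilon^{-1/2})\,Q.
\]
So $\log\norm{p}{H}$ is bounded on $[a,b)$, which contradicts $p(b)=0$.

\end{document}
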